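# Sharp Exponents for the Size of Linear Relaxations of Linear Multiplicative Programs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many inequalities a linear program needs in order to approximate the convex envelope of a multiplicative objective within $\epsilon$, when arbitrary auxiliary variables and real coefficients are allowed. For a product of a fixed number $p\ge2$ of affine functions with a fixed positive range over a polytope, the optimal worst-case exponent of $1/\epsilon$ is $(p-1)/2$. More generally, it is $k/2$ for any fixed smooth function of the $p$ outputs whose Hessian is nonsingular with $k\ge1$ negative eigenvalues. For a product of arbitrarily many variables over a positive hyper-rectangle, we construct a relaxation with relative error $\epsilon$ and $O(p^2+p^{3/2}\epsilon^{-1/2}\ln R)$ inequalities, where $R$ is the ratio of the extreme values of the product. The exponent $1/2$ cannot be lowered in any bound that is polynomial in $p$. The lower bounds use no complexity assumption and hold for instances of size polylogarithmic in $1/\epsilon$.

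**Keywords:** global optimization; linear multiplicative programming; output space; linear relaxation; convex envelope; extension complexity

## 1. Introduction

The subject of this paper is the linear multiplicative program

$$(\mathrm{LMP})\qquad \min\ f(x)=\prod_{j=1}^p (c_j^Tx+d_j)\quad \text{s.t.}\quad x\in X=\{x\in\mathbb R^n: Ax\le b\},$$

where $X$ is a nonempty polytope given by $m$ inequalities and each factor is positive on $X$. We write $y(x)\in\mathbb R^p$ for the vector of factors, or outputs.

The problem is NP-hard already for $p=2$ [2]. Many global methods therefore subdivide a space of dimension about $p$ and solve linear programs on the pieces [1,3–5]. Zhang, Gao, Liu and Huang [1] write the product as a chain of bilinear equations, relax each link over an output hyper-rectangle, and prove an iteration bound of order $\epsilon^{-p/2}$. Their method also accepts an additional linear term $e^Tx$ in the objective. Vavasis [6] obtained the analogous order $\epsilon^{-k/2}$ for quadratic programs with $k$ negative eigenvalues.

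Much of this literature consists of the search for better linear relaxations. The ideal relaxation is the convex envelope. For a product over a nonnegative hyper-rectangle, explicit descriptions are known for two variables [7], for three variables [8], for intervals with a common ratio of endpoints [9,10], and when at most one lower bound is positive [11]. Two questions remain. How large must a linear program be to approach the envelope on a general positive hyper-rectangle? And can well-chosen auxiliary variables replace the subdivision of the output space? The second possibility is a real one, since lifting reduces the size of a polyhedral approximation of a disk from order $\epsilon^{-1/2}$ to order $\log(1/\epsilon)$ [12].

We determine the exponent of $1/\epsilon$ in both questions. Below, $\eta>0$ is an arbitrary constant.

(a) Let $f(x)=g(y(x))$, where $g$ is a fixed smooth function whose Hessian is nonsingular with $k\ge1$ negative eigenvalues on a fixed output hyper-rectangle. Then $O(m\,\epsilon^{-k/2-\eta})$ inequalities suffice to approximate the envelope over $X$. For some polytopes with $O(\log^2(1/\epsilon))$ constraints, $\epsilon^{-k/2+\eta}$ inequalities are necessary (Theorems 2 and 3). For (LMP), $k=p-1$.

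(b) Over any positive hyper-rectangle, an explicit linear program of size $O(p^2+p^{3/2}\epsilon^{-1/2}\ln R)$ is within a factor $1-\epsilon$ of the envelope of the product. Size $\epsilon^{-1/2+\eta}$ can be necessary even when $R\le2$ and $p$ is polylogarithmic in $1/\epsilon$ (Theorems 1 and 4).

(c) As a by-product, some knapsack polytopes with capacity $T$ and polylogarithmically many items need $T^{1-\eta}$ inequalities in every lifted description (Corollary 2).

The lower bounds belong to the theory of extended formulations [13–15]. The closest results known to us are superpolynomial bounds for knapsack and stable set polytopes [16,17], and the nearly maximal separation of rank from nonnegative rank by Kwan, Sauermann and Zhao [18]. A running-time analogue of (c) is known under the Strong Exponential Time Hypothesis [19]. To our knowledge, the sharp unconditional exponents in (a)–(c) are new.

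Several tools are borrowed. Lemma 2 applies the information-theoretic method of [20–22] to lopsided set disjointness, which is studied in [23]. The digit encoding in Section 2.3 is related to Matsui's reduction [2]. The equations in Section 3.3 adapt the reduction from cliques to subset sums in [24]. Mean-preserving rounding is standard in stochastic control [25], and writing a product as a minimum of weighted sums is standard in multiplicative programming [3].

Section 2 constructs the relaxations, and Section 3 proves the lower bounds. Section 4 gives examples and consequences, and Section 5 concludes.

## 2. Construction of Linear Relaxations

### 2.1. Linear Relaxations and Their Size

Let $f$ be continuous on a polytope $X$, and let $\operatorname{vex}f$ be its largest convex minorant on $X$. A *lifted polyhedron* is a polyhedron $Q$ in variables $(x,t,w)$, with $t$ scalar, all of whose points satisfy $x\in X$. Its *size* is the number of inequalities in its description. The equations, the auxiliary variables $w$ and the real coefficients are unrestricted. Put

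$$\varphi_Q(x)=\inf\{t:(x,t,w)\in Q\text{ for some }w\}.$$

We call $Q$ a *linear relaxation of $f$ with error $\epsilon$* if

$$\operatorname{vex}f-\epsilon\le\varphi_Q\le f\quad\text{on }X.\tag{1}$$

The envelope is the supremum of the affine minorants of $f$. Hence, given $\varphi_Q\le f$, condition (1) says exactly that, for every vector $e$, the value $\min_Q(t+e^Tx)$ is within $\epsilon$ of $\min_X(f+e^Tx)$. Some family of objectives has to be considered, since for a single objective the one inequality $t\ge\min_X f$ already gives the exact bound.

We use the following theorem of Balas [26]. If nonempty bounded polyhedra have sizes $\sigma_1,\sigma_2,\dots$, then the convex hull of their projections to a common space is a projection of a bounded polyhedron of size at most $\sum_i(\sigma_i+1)$.

### 2.2. Relaxation of the Product over a Hyper-Rectangle

Let $f(y)=y_1\cdots y_p$ on a positive hyper-rectangle. After scaling the variables, the hyper-rectangle is $Y=\prod_j[1,u_j]$. Put $R=\prod_ju_j$. The construction rests on the identity

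$$f(y)=\min_{\zeta>0}\ \tfrac12\big(\zeta^{-1}+\zeta\,y_1^2\cdots y_p^2\big).\tag{2}$$

We follow the partial products $\zeta y_1^2\cdots y_j^2$ on a geometric grid and round them at random without changing their mean. Because (2) charges both ends of the chain, the rounding causes only a second-order error.

For $0<\epsilon<1$, set

$$h=\sqrt{\epsilon/p},\qquad\theta=1+h,\qquad\beta=1+h^2/2.$$

For $v\ge1$, let $\pi_v$ be the probability distribution on $\{\lfloor\log_\theta v^2\rfloor,\lceil\log_\theta v^2\rceil\}$ with $\sum_i\pi_v(i)\theta^i=v^2$. Let $I_j$ be the set of integers $i$ with

$$-\lceil\log_\theta R\rceil\le i\le\sum_{l<j}\lceil\log_\theta u_l^2\rceil .$$

The relaxation has variables $w_{j,i,v}\ge0$ for $1\le j\le p$, $i\in I_j$ and $v\in\{1,u_j\}$, and the equations

$$(\mathrm{LRP})\qquad\begin{cases}
\sum_{i,v}w_{1,i,v}=1,\\[2pt]
\sum_v w_{j+1,i,v}=\sum_{i',v}\pi_v(i-i')\,w_{j,i',v}, & j<p,\ i\in I_{j+1},\\[2pt]
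y_j=\sum_{i,v}v\,w_{j,i,v}, & j\le p,\\[2pt]
2\beta t=\sum_{i,v}\theta^{-i}w_{1,i,v}+\sum_{i,v}\theta^{i}v^2w_{p,i,v}.
\end{cases}$$

**Theorem 1.** *The system (LRP) defines a lifted polyhedron $Q$ of size at most $2p\,(6\sqrt{p/\epsilon}\,\ln R+p+2)$, and*

$$(1-\epsilon)\operatorname{vex}f\le\varphi_Q\le f\quad\text{on }Y.$$

**Proof of Theorem 1.** We have $|I_j|\le3\log_\theta R+p+2$ and $\ln\theta\ge h/2$. This gives the size.

A feasible $w$ defines a random process. Draw $(i_1,V_1)$ with law $w_{1,\cdot,\cdot}$. Given $(i_j,V_j)$, draw the increment $i_{j+1}-i_j$ from $\pi_{V_j}$. If $j<p$, then draw $V_{j+1}$ with probabilities proportional to $w_{j+1,i_{j+1},\cdot}$. By induction, $(i_j,V_j)$ has law $w_{j,\cdot,\cdot}$. Thus $V=(V_1,\dots,V_p)$ is a random vertex of $Y$ with mean $y$, and

$$2\beta t=\mathbb E\,\theta^{-i_1}+\mathbb E\,\theta^{i_{p+1}}.$$

Put $\xi_j=\theta^{i_{j+1}-i_j}/V_j^2$. Conditionally on the history up to $V_j$, this variable has mean one and is supported on two values whose ratio is $\theta$. If their probabilities are $\pi$ and $1-\pi$, the conditional mean of $\xi_j^{-1}$ is

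$$1+\pi(1-\pi)\frac{(\theta-1)^2}{\theta}\le\beta .$$

Let $\zeta=\theta^{i_1}\xi_1\cdots\xi_p$. Successive conditioning gives $\mathbb E\zeta^{-1}\le\beta^p\,\mathbb E\theta^{-i_1}$, and by definition $\theta^{i_{p+1}}=\zeta f(V)^2$. By (2) and Jensen's inequality,

$$2\beta t\ge\beta^{-p}\,\mathbb E\big[\zeta^{-1}+\zeta f(V)^2\big]\ge2\beta^{-p}\,\mathbb Ef(V)\ge2\beta^{-p}\operatorname{vex}f(y).$$

Since $\beta^{-p-1}\ge1-(p+1)h^2/2\ge1-\epsilon$, the left inequality follows.

Now let $y$ be a vertex of $Y$. Run the process with $V=y$ and $i_1=-\lfloor\log_\theta f(y)\rfloor$. Its laws form a feasible $w$. With $\chi=\theta^{i_1}f(y)\in[1,\theta)$, we obtain

$$2\beta t=(\chi^{-1}+\chi)f(y)\le2\beta f(y).$$

So $\varphi_Q\le f$ at the vertices. Any $y\in Y$ is the mean of a random vertex $V$ with independent coordinates, and then $\mathbb Ef(V)=f(y)$. Convexity of $\varphi_Q$ gives $\varphi_Q(y)\le f(y)$. □

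**Remark 1.** Adding $x\in X$ and $y=y(x)$ to (LRP) gives a bounding problem for a rectangular output-space algorithm such as [1]. At every node, its value is at least $1-\epsilon$ times the bound given by any convex minorant of the product on that node's hyper-rectangle.

### 2.3. The Digit Polytope

The next polytope is used twice. It handles the convex directions in the upper bound and the concave directions in the lower bound.

Fix integers $k\ge1$ and $D\ge2$, and reals $\kappa,L>0$. Let $J$ be the number of monomials $z^\alpha$ of degree at most $D$ in $k$ variables. Fix an integer $K\ge\max\{2,8JL/\kappa\}$. For integers $r\ge2$ and $N\ge1$ and a scale $s\in(0,1]$, put

$$B=Kr,\qquad h_i=sB^{\,i-N-1},\qquad \mathcal A=\{0,\dots,r-1\}^k .$$

Note that $K$ does not depend on $r$, $N$ or $s$. Summing a geometric series gives

$$\sum_{l=1}^{i-1}(r-1)h_l\le h_i/K,\qquad 1\le i\le N+1.\tag{3}$$

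The variables are linear functionals $\mu^0,\dots,\mu^N$ and $v^{i,a}$, for $1\le i\le N$ and $a\in\mathcal A$, on the polynomials of degree at most $D$. Each is recorded by its $J$ values on the monomials. Write $\lambda_{i,a}=v^{i,a}(1)$. The *digit polytope* $\mathcal D$ is defined by the following conditions, in which $P$ ranges over the monomials:

$$\begin{aligned}
&\mu^0(P)=P(0),\qquad \mu^{i-1}(P)=\sum_a v^{i,a}(P),\qquad \mu^i(P)=\sum_a v^{i,a}\big(P(\cdot+h_ia)\big),\\
&\lambda_{i,a}\ge0,\qquad 0\le v^{i,a}(z^\alpha)\le\lambda_{i,a}h_i/K\quad(1\le|\alpha|\le D).
\end{aligned}\tag{4}$$

Taking $P=1$ gives $\sum_a\lambda_{i,a}=1$, so $\mathcal D$ is bounded. Its size is at most $2JNr^k$. Taking $P$ linear gives

$$\bar z:=\big(\mu^N(z_1),\dots,\mu^N(z_k)\big)=\sum_{i,a}\lambda_{i,a}h_ia\in[0,s]^k .$$

Each $\mathbf a=(a_1,\dots,a_N)\in\mathcal A^N$ gives a *pure point* of $\mathcal D$. At this point $v^{i,a_i}=\mu^{i-1}$ is evaluation at $\sum_{l<i}h_la_l$, the other $v^{i,a}$ vanish, and $\mu^N$ is evaluation at $z(\mathbf a)=\sum_ih_ia_i$. Feasibility follows from (3).

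**Lemma 1.** *Let $P$ be a polynomial of degree at most $D$. Suppose that on $[0,s]^k$ it satisfies $\nabla^2P\succeq\kappa I$, and $|\partial^\alpha P|\le L$ for $|\alpha|\ge2$. Then every point of $\mathcal D$ satisfies*

$$\mu^N(P)\ge P(\bar z)+\frac{\kappa h_1^2}{8}\,\tau,\qquad\text{where }\ \tau=\sum_{i=1}^N\big(1-\max_a\lambda_{i,a}\big).$$

**Proof of Lemma 1.** Let $A_1,\dots,A_N$ be independent, with $A_i$ having law $\lambda_{i,\cdot}$. Put

$$\Delta_i=\mathbb E\|A_i-\mathbb EA_i\|^2=\tfrac12\sum_{a,a'}\lambda_{i,a}\lambda_{i,a'}\|a-a'\|^2,\qquad P_i(z)=\mathbb E\,P\Big(z+\sum_{l>i}h_lA_l\Big).$$

Then $P_N=P$. By strong convexity,

$$\mu^0(P_0)=\mathbb E\,P\Big(\sum_ih_iA_i\Big)\ge P(\bar z)+\frac\kappa2\sum_ih_i^2\Delta_i.\tag{5}$$

Since $P_{i-1}=\sum_{a'}\lambda_{i,a'}P_i(\cdot+h_ia')$, the equations in (4) give

$$\mu^i(P_i)-\mu^{i-1}(P_{i-1})=\sum_{a,a'}\lambda_{i,a'}\,v^{i,a}\big(P_i(\cdot+h_ia)-P_i(\cdot+h_ia')\big).$$

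Expand the argument of $v^{i,a}$ in monomials. The constant terms contribute

$$\sum_{a,a'}\lambda_{i,a}\lambda_{i,a'}\big(P_i(h_ia)-P_i(h_ia')\big)=0 .$$

For $|\alpha|\ge1$, the coefficient of $z^\alpha$ is $(\partial^\alpha P_i(h_ia)-\partial^\alpha P_i(h_ia'))/\alpha!$. By (3), it involves only derivatives of $P$ at points of $[0,s]^k$. Its absolute value is therefore at most $Lh_i\|a-a'\|_1$, which is at most $Lh_i\|a-a'\|^2$ because the digits are integers. The inequalities in (4) now yield

$$\big|\mu^i(P_i)-\mu^{i-1}(P_{i-1})\big|\le\frac{2JL}{K}h_i^2\Delta_i\le\frac\kappa4h_i^2\Delta_i .$$

Summing over $i$ and using (5), we obtain $\mu^N(P)\ge P(\bar z)+\frac\kappa4\sum_ih_i^2\Delta_i$. Finally, $h_i\ge h_1$ and

$$2\Delta_i\ge1-\sum_a\lambda_{i,a}^2\ge1-\max_a\lambda_{i,a}.\qquad\square$$

### 2.4. Relaxation over the Feasible Polytope

In Theorems 2 and 3, $Y\subset\mathbb R^p$ is a fixed compact hyper-rectangle with nonempty interior, and $g$ is a fixed $C^\infty$ function on a neighborhood of $Y$.

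**Theorem 2.** *Suppose that $\nabla^2g$ has at least $p-k$ positive eigenvalues at every point of $Y$. For each $\eta>0$ there is a constant $C=C(g,Y,\eta)$ with the following property. For every polytope $X$ given by $m$ inequalities, every affine map $y:X\to Y$ and every $\epsilon\in(0,1)$, the function $f(x)=g(y(x))$ has a linear relaxation with error $\epsilon$ and size at most*

$$C\,\epsilon^{-k/2}\,(m+\epsilon^{-\eta}).$$

**Proof of Theorem 2.** Implied constants depend only on $g$, $Y$ and $\eta$. It suffices to obtain error $O(\epsilon)$ for all small $\epsilon$.

*Step 1 (Convexification).* At a point of $Y$, let the rows of the $k\times p$ matrix $E$ be orthonormal eigenvectors for the $k$ smallest eigenvalues of $\nabla^2g$. For large $\Lambda$, the function

$$G(y)=g(y)+\Lambda\|Ey\|^2$$

has a positive definite Hessian near that point. By compactness, $Y$ is a union of $O(1)$ hyper-rectangles $Y'$ with the following property. For some $E$, $\Lambda$ and $\kappa>0$, we have $\nabla^2G\succeq2\kappa I$ on a compact hyper-rectangle $Y''$ that contains $Y'$ in its interior.

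Fix one $Y'$, and let $\mathcal N$ be a $\sqrt\epsilon$-net of $EY'$ with $O(\epsilon^{-k/2})$ points. For $\xi\in\mathcal N$,

$$G(y)-2\Lambda\xi^TEy+\Lambda\|\xi\|^2=g(y)+\Lambda\|Ey-\xi\|^2.\tag{6}$$

For each $y\in Y'$, this quantity is at least $g(y)$ for all $\xi$ and at most $g(y)+\Lambda\epsilon$ for some $\xi$.

*Step 2 (The convex part).* Use the digit polytope in $p$ variables, with $s=\epsilon^{1/(D+1)}$ and with the least $N$ for which $h_1\le\sqrt\epsilon$. For $c$ within maximum-norm distance $2s$ of $Y'$, let $P_c$ be the Taylor polynomial of degree $D$ of $G(c+\cdot)$ at zero. For small $\epsilon$, all the $P_c$ satisfy the hypotheses of Lemma 1 with the same $\kappa$ and $L$. Moreover, $|G(c+z)-P_c(z)|=O(\epsilon)$ on $[0,s]^p$.

Attach to a copy of $\mathcal D$ the coordinates

$$y=c+\bar z,\qquad t'=\mu^N(P_c).$$

By Lemma 1, every point has $y\in Y''$ and $t'\ge G(y)-O(\epsilon)$. Pure points also have $t'\le G(y)+O(\epsilon)$.

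Take one copy for each $c$ as above that belongs to

$$s\mathbb Z^p+\Big\{\sum_irh_ib_i:\ b_i\in\{0,\dots,K-1\}^p\Big\}.$$

There are $O(s^{-p}K^{pN})$ copies. The vectors $a_i+rb_i$ run through all digit vectors in base $B$. Hence the pure points of the copies cover every point of $h_1\mathbb Z^p$ within distance $h_1$ of $Y'$.

Let $\mathcal E$ be the convex hull of the copies in the coordinates $(y,t')$. Convexity of $G$ gives $t'\ge G(y)-O(\epsilon)$ on $\mathcal E$. Each $y\in Y'$ is a convex combination of the corners of its grid cell, and the interpolation error is $O(h_1^2)$. Thus $(y,t')\in\mathcal E$ for some $t'\le G(y)+O(\epsilon)$.

Since $B^N\le B\epsilon^{-1/2}$, Balas's theorem describes $\mathcal E$ with

$$O\Big(\epsilon^{-\frac{p}{D+1}-\frac{p\ln K}{2\ln(Kr)}}\,\ln\frac1\epsilon\Big)$$

inequalities. Choosing first $D$ and then $r$ large makes this $O(\epsilon^{-\eta})$.

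*Step 3 (Assembly).* For each $Y'$ and each $\xi\in\mathcal N$, form the polytope

$$x\in X,\quad y(x)\in Y',\quad (y(x),t')\in\mathcal E,\quad t=t'-2\Lambda\xi^TEy(x)+\Lambda\|\xi\|^2 .$$

By (6), all its points satisfy $t\ge f(x)-O(\epsilon)$. Each $x\in X$ occurs in one of these polytopes with $t\le f(x)+O(\epsilon)$. Take the convex hull of the nonempty ones in the coordinates $(x,t)$, and lower $t$ by a suitable $O(\epsilon)$. The result satisfies (1) with error $O(\epsilon)$ and has the stated size. □

## 3. Analysis of the Size of Arbitrary Linear Relaxations

### 3.1. A Matrix of Nearly Maximal Nonnegative Rank

The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it. In this section, $\log$ has base two.

Let $\mathcal A$ be a set of $q$ symbols. For $\mathbf a\in\mathcal A^N$ and $\mathbf S=(S_1,\dots,S_N)$ with $S_i\subseteq\mathcal A$, put

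$$\nu(\mathbf a,\mathbf S)=|\{i:a_i\in S_i\}|,\qquad M_\rho(\mathbf a,\mathbf S)=(\nu(\mathbf a,\mathbf S)-1)^2+\rho .$$

This matrix has $q^N$ rows. Sharp exponents require a lower bound close to $q^N$, rather than one of the form $q^{cN}$ for an unspecified $c>0$.

**Lemma 2.** *If $q\ge8$ and $0\le\rho\le q^{-2}$, then $M_\rho$ has nonnegative rank at least $\big(q/(22\log q)\big)^N$.*

**Proof of Lemma 2.** Suppose that

$$M_\rho(\mathbf a,\mathbf S)=(1+\rho)\sum_{\pi=1}^{\sigma}F_\pi(\mathbf a)G_\pi(\mathbf S)$$

with nonnegative factors. Draw the pairs $Z_i=(a_i,S_i)$ independently, with $a_i$ uniform in $\mathcal A$ and $S_i$ a uniform subset of $\mathcal A\setminus\{a_i\}$. Then $\nu=0$, so we may draw an index $\Pi$ with conditional probabilities $F_\pi(\mathbf a)G_\pi(\mathbf S)$.

Put $\zeta=1/\log q\le1/3$. Using independent coins, let $W_i$ reveal $a_i$ with probability $\zeta$ and reveal $S_i$ otherwise. The coin is part of $W_i$. Given $W=(W_1,\dots,W_N)$, the $Z_i$ remain independent. Writing $H$ for entropy and $I$ for mutual information, we therefore have

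$$\log\sigma\ge I(Z_1,\dots,Z_N;\Pi\mid W)\ge\sum_{i=1}^N I(Z_i;\Pi\mid W).\tag{7}$$

Fix $i$ and condition on any values of the $W_j$ with $j\ne i$. In each coordin $j\ne i$, one of $a_j$ and $S_j$ is now constant, and $a_j\notin S_j$. In particular, $(a_j)_{j\ne i}$ and $(S_j)_{j\ne i}$ are independent. Averaging $F_\pi$ and $G_\pi$ over them gives nonnegative functions $\alpha_\pi(a)$ and $\beta_\pi(S)$ of the $i$th coordinates, with

$$\sum_\pi\alpha_\pi(a)\beta_\pi(S)=\begin{cases}1,&a\notin S,\\ \rho/(1+\rho),&a\in S.\end{cases}\tag{8}$$

Given $Z_i=(a,S)$, the probability of $\Pi=\pi$ is $\alpha_\pi(a)\beta_\pi(S)$. Under this conditioning, the $i$th term of (7) becomes

$$\Theta=(1-\zeta)\,I(a;\Pi\mid S)+\zeta\,I(S;\Pi\mid a).$$

For each $\pi$, list the symbols in a fixed order of nonincreasing $\alpha_\pi$. Let $U$ be the position of $a$ in the list for $\Pi$, and let $u=\mathbb EU$.

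*First term.* We have

$$H(a\mid S)=H(a,S)-H(S)\ge(\log q+q-1)-q=\log q-1 .$$

The pair $(\Pi,U)$ determines $a$. A positive integer variable with mean $u$ has entropy at most $\log(\mathrm eu)$. Therefore

$$I(a;\Pi\mid S)\ge\log q-1-\log(\mathrm eu).\tag{9}$$

*Second term.* Call an outcome bad if $S$ contains one of the first $U$ symbols in the list for $\Pi$. In that case $\alpha_\Pi(a)\le\alpha_\Pi(a')$ for some $a'\in S$. By (8),

$$\Pr(\text{bad}\mid a,S)\le\sum_{a'\in S}\sum_\pi\alpha_\pi(a')\beta_\pi(S)\le q\rho\le1/q .$$

If the outcome is not bad, then $(a,\Pi)$ leaves at most $2^{q-U}$ possibilities for $S$. Spending one bit on the indicator of badness gives

$$H(S\mid a,\Pi)\le1+q\cdot\tfrac1q+(q-u).$$

Since $H(S\mid a)=q-1$, it follows that

$$I(S;\Pi\mid a)\ge u-3.\tag{10}$$

Now $\zeta\log q=1$ and $3\zeta\le1$. Also, $\log u=\log(\zeta u)+\log\log q\le\zeta u+\log\log q$. Combining (9) and (10), we obtain

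$$\Theta\ge\log q-3-\log \mathrm e-\log u+\zeta u\ge\log\frac{q}{8\mathrm e\log q}.$$

Average over the conditioning, substitute in (7), and use $8\mathrm e<22$. □

The next lemma is the factorization argument of [13,15], stated for envelopes.

**Lemma 3.** *Let $f_0$ be continuous on a polytope $X$, and let $\gamma>0$ and $q\ge8$. Suppose there are points $x^{\mathbf a}\in X$ and affine minorants $g_{\mathbf S}$ of $f_0$ on $X$ such that*

$$f_0(x^{\mathbf a})-g_{\mathbf S}(x^{\mathbf a})=\gamma\,(\nu(\mathbf a,\mathbf S)-1)^2\quad\text{for all }\mathbf a,\mathbf S .$$

*Put $\delta=\gamma/(2q^2)$. If a lifted polyhedron $Q$ of size $\sigma$ satisfies $\operatorname{vex}f_0-\delta\le\varphi_Q\le f_0+\delta$ on $X$, then*

$$\sigma+2\ge\big(q/(22\log q)\big)^N.$$

**Proof of Lemma 3.** The affine function $t-g_{\mathbf S}(x)+\delta$ is nonnegative on $Q$. By Farkas' lemma, it agrees on $Q$ with a nonnegative constant plus a nonnegative combination of the $\sigma$ slacks.

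For each $\mathbf a$, choose a point of $Q$ with $x=x^{\mathbf a}$ and $t=\varphi_Q(x^{\mathbf a})$. Evaluating at these points shows that the matrix $\varphi_Q(x^{\mathbf a})-g_{\mathbf S}(x^{\mathbf a})+\delta$ has nonnegative rank at most $\sigma+1$. Adding the nonnegative matrix $f_0(x^{\mathbf a})+\delta-\varphi_Q(x^{\mathbf a})$, which has rank at most one, gives $\gamma M_{q^{-2}}$. Apply Lemma 2. □

Both applications use variables $\lambda_{i,a}$ and $\omega_{ia,jb}$, for $i<j$ and $a,b\in\mathcal A$, and the affine functions

$$\ell_{\mathbf S}(\lambda,\omega)=1-\sum_i\sum_{a\in S_i}\lambda_{i,a}+2\sum_{i<j}\ \sum_{a\in S_i,\,b\in S_j}\omega_{ia,jb}.$$

The *code* of $\mathbf a$ is the vector in which all $\lambda_{i,a_i}$ and $\omega_{ia_i,ja_j}$ equal one and the other entries are zero. At this vector,

$$\ell_{\mathbf S}=1-\nu+\nu(\nu-1)=(\nu-1)^2.\tag{11}$$

### 3.2. Lower Bound over the Feasible Polytope

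**Theorem 3.** *Suppose that $\nabla^2g$ has at least $k\ge1$ negative eigenvalues at some point of $Y$, and fix $\eta>0$. For every sufficiently small $\epsilon>0$, there are a polytope $X$ and an affine map $y:X\to Y$ such that every linear relaxation of $f(x)=g(y(x))$ with error $\epsilon$ has size at least $\epsilon^{-k/2+\eta}$.*

*The polytope has $O(\log^2(1/\epsilon))$ variables and constraints. The coefficients of $X$ and $y$ are rationals with $O(\log(1/\epsilon))$ bits. The implied constants depend on $g$, $Y$ and $\eta$.*

**Proof of Theorem 3.** By continuity, there are a rational interior point $y^*$ of $Y$ and a rational $p\times k$ matrix $F$ with $F^T\nabla^2g(y^*)F\prec0$. Let $P$ be the Taylor polynomial of degree $D$ of $-g(y^*+Fz)$ at zero.

There are constants $\kappa,L,C_0>0$ such that the following hold on $[0,s]^k$ for all small $s$: the hypotheses of Lemma 1, the inclusion $y^*+Fz\in Y$, and

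$$|g(y^*+Fz)+P(z)|\le C_0s^{D+1}.$$

Fix $r\ge8$ and put $q=r^k$. Let $s$ be the largest power of $1/2$ with $C_0s^{D+1}\le\epsilon$. Let $N$ be the largest integer with

$$64Nq^2B^{2N}\epsilon\le\kappa s^2.\tag{12}$$

As $\epsilon\to0$,

$$2N\log B=\Big(1-\frac2{D+1}+o(1)\Big)\log\frac1\epsilon.\tag{13}$$

Let $X$ be the digit polytope $\mathcal D$ together with variables $\omega$ that satisfy

$$0\le\omega_{ia,jb}\le1,\qquad \omega_{ia,jb}\ge\lambda_{i,a}+\lambda_{j,b}-1 .$$

Set $y(x)=y^*+F\bar z$. The claims about the description of $X$ and $y$ follow from (4) and (13). Define $f_0(x)=-P(\bar z)$, so that $|f-f_0|\le\epsilon$ on $X$.

Consider any point of $X$. Choose $a_i$ to maximize $\lambda_{i,\cdot}$, and put $\tau_i=1-\lambda_{i,a_i}$ and $\tau=\sum_i\tau_i$. With $\nu=\nu(\mathbf a,\mathbf S)$, we have

$$\sum_i\sum_{a\in S_i}\lambda_{i,a}\le\nu+\tau,\qquad \omega_{ia_i,ja_j}\ge1-\tau_i-\tau_j .$$

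Consequently,

$$\ell_{\mathbf S}\ge1-\nu-\tau+\nu(\nu-1)-2(N-1)\tau\ge-2N\tau.\tag{14}$$

Put $\gamma=\kappa h_1^2/(16N)$ and

$$g_{\mathbf S}(x)=-\mu^N(P)-\gamma\,\ell_{\mathbf S}(\lambda,\omega).$$

This function is affine in the variables of $X$. By Lemma 1 and (14),

$$f_0-g_{\mathbf S}=\mu^N(P)-P(\bar z)+\gamma\ell_{\mathbf S}\ge\frac{\kappa h_1^2}8\tau-2N\gamma\tau=0 .$$

Let $x^{\mathbf a}$ be the pure point of $\mathbf a$, completed by its code. There $\mu^N(P)=P(\bar z)$, so (11) gives $f_0-g_{\mathbf S}=\gamma(\nu-1)^2$.

Since $h_1=sB^{-N}$, inequality (12) says that $2\epsilon\le\delta=\gamma/(2q^2)$. A relaxation of $f$ with error $\epsilon$ satisfies $\operatorname{vex}f_0-2\epsilon\le\varphi_Q\le f_0+\epsilon$, so Lemma 3 applies. By (13), its size is at least $\epsilon^{-\vartheta+o(1)}-2$, where

$$\vartheta=\Big(1-\frac2{D+1}\Big)\frac{k\log r-\log(22k\log r)}{2\log(Kr)} .$$

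Choosing first $D$ and then $r$ large makes $\vartheta>\max\{0,k/2-\eta\}$. □

### 3.3. Lower Bound over a Hyper-Rectangle

A hyper-rectangle offers no constraints in which to encode a hard instance. We put the instance into the endpoints by means of a single equation.

**Lemma 4.** *Let $N,q\ge2$, $\mathcal A=\{1,\dots,q\}$ and $p=Nq+\binom N2q^2$. There are positive integers $w_1,\dots,w_p$ and $T\ge2^N$ such that the binary solutions $z=(\lambda,\omega)$ of $w^Tz=T$ are exactly the codes, and*

$$\Omega:=\sum_jw_j\le q^3(8N^7q)^{N+1}.$$

**Proof of Lemma 4.** Regard $\omega_{ia,jb}$ as an edge with label $a$ at $i$ and label $b$ at $j$. For an edge $e$ incident to $i$, write $e(i)$ for its label there. Consider the equations

$$\sum_a\lambda_{i,a}=1,\qquad \sum_{e\ni i}\omega_e=N-1,\qquad \sum_{e\ni i}e(i)\,\omega_e=(N-1)\sum_aa\lambda_{i,a}\qquad(1\le i\le N),\tag{15}$$

$$\sum_i\sum_{e\ni i}e(i)^2\omega_e=(N-1)\sum_{i,a}a^2\lambda_{i,a}.\tag{16}$$

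Every code satisfies them. Conversely, a binary solution selects one $a_i$ for each $i$, and expanding the square gives

$$\sum_i\sum_{e\ni i}(e(i)-a_i)^2\omega_e=0 .$$

Thus only the edges $(ia_i,ja_j)$ can be selected, and the degree equations force all of them.

Every code has $N_0=N(N+1)/2\le N^2$ ones. Give the three types of equations in (15) the radices $2N^2$, $2N^2$ and $2N^3q$, and give (16) the radix $2N^3q^2$. After the variables are moved to the left, each radix exceeds the absolute values of the coefficients and the constant of its equation. It also exceeds the absolute residual at every binary vector with $N_0$ ones. The product of all radices is

$$W=2N^3q^2(8N^7q)^N.$$

Order the equations, multiply each by the product of the preceding radices, and add. This gives one equation $v^Tz=v_0$ with all $|v_j|<W$. On binary vectors with $N_0$ ones it is equivalent to (15) and (16), as successive reduction modulo the radices shows.

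Put $H=(N_0+3)W$, $w_j=v_j+H$ and $T=v_0+N_0H\ge W$. A binary vector with more than $N_0$ ones has

$$w^Tz\ge(N_0+1)(H-W)=N_0H+2W>T.$$

One with fewer than $N_0$ ones has

$$w^Tz\le(N_0-1)(H+W)=N_0H-4W<T.$$

Hence the solutions of $w^Tz=T$ are the codes. The bound on $\Omega$ follows from $w_j\le2H\le4N^2W$ and $p\le N^2q^2$. □

**Theorem 4.** *For each $\eta>0$ there is a constant $C$ with the following property. For every sufficiently small $\epsilon>0$, there are $p\le\log^C(1/\epsilon)$ and rationals $u_j>1$ with $O(\log(1/\epsilon))$ bits and $\prod_ju_j\le2$, such that every linear relaxation of $y_1\cdots y_p$ over $\prod_j[1,u_j]$ with error $\epsilon$ has size at least $\epsilon^{-1/2+\eta}$.*

**Proof of Theorem 4.** Take the data of Lemma 4 with $q\ge8$, and put $\theta=2^{1/\Omega}$. On $[0,1]^p$, define

$$f_0(z)=\prod_j\big(1+(\theta^{w_j}-1)z_j\big),\qquad g_0(z)=\theta^T\big(1+(w^Tz-T)\ln\theta\big).$$

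At binary points, $f_0(z)=\theta^{w^Tz}$. Thus $f_0=g_0$ at the codes. At every other binary point, $|w^Tz-T|\ge1$, and Taylor's formula gives

$$f_0-g_0\ge\frac{(\ln\theta)^2}2\ge\frac1{5\Omega^2}.$$

Put $\gamma=1/(5Nq\Omega^2)$ and $g_{\mathbf S}=g_0-\gamma\ell_{\mathbf S}$. We have $\ell_{\mathbf S}\ge-Nq$ on the cube and $\ell_{\mathbf S}\ge0$ at the codes. Therefore $f_0-g_{\mathbf S}\ge0$ at every vertex. This difference is affine in each variable separately, so it is nonnegative on the whole cube. By (11), the hypotheses of Lemma 3 hold, with the codes as the points $x^{\mathbf a}$ and

$$\delta=\frac1{10Nq^3\Omega^2}\ge2\,(8N^7q)^{-(2N+11)}.$$

Fix a positive integer $c$ and set $q=N^c$. Take the largest $N$ with $(8N^7q)^{2N+11}\le1/\epsilon$. Then $\epsilon\le\delta/2$.

Choose rationals $u_j>1$ with $O(\log(1/\epsilon))$ bits and $0\le\theta^{w_j}-u_j\le\delta/(4p)$. Their product is at most $\theta^\Omega=2$. In the coordinates $y_j=1+(u_j-1)z_j$, the product $f=y_1\cdots y_p$ satisfies $f_0-\delta/2\le f\le f_0$. Lemma 3 therefore applies to every relaxation of $f$ with error $\epsilon$.

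If such a relaxation has size $\sigma$, then

$$\log(\sigma+2)\ge(c-o(1))N\log N,\qquad\text{while}\qquad \log\frac1\epsilon=(2c+14+o(1))N\log N .$$

It remains to choose $c$ with $c/(2c+14)>1/2-\eta$ and to note that $p\le N^{2c+2}$. □

**Remark 2.** Lemma 3 also applies to a finite union of lifted polyhedra of sizes $\sigma_i$, with $\varphi$ the minimum of their functions. Grouping the rows by a piece that attains the minimum replaces $\sigma+2$ by $1+\sum_i(\sigma_i+1)$. Theorems 3 and 4 therefore bound the total size of any subdivision that satisfies (1), whatever its branching directions and node relaxations. They do not bound a tree that has been pruned for one particular objective.

## 4. Examples and Consequences

### 4.1. Exponents for Standard Objectives

Suppose that $\nabla^2g$ is nonsingular on $Y$, with $k\ge1$ negative eigenvalues. By Theorems 2 and 3, $k/2$ is the infimum of the exponents $\vartheta$ for which relaxations of size $\operatorname{poly}(m,n)\,\epsilon^{-\vartheta}$ always exist. We call it the *optimal exponent* of $g$.

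**Example 1.** Let $g(y)=y_1\cdots y_p$ on a positive hyper-rectangle, with $p\ge2$. Then

$$\nabla^2g(y)=g(y)\operatorname{diag}(y)^{-1}(\mathbf 1\mathbf 1^T-I)\operatorname{diag}(y)^{-1}$$

has one positive and $p-1$ negative eigenvalues. The optimal exponent for (LMP) is $(p-1)/2$. The complete subdivision behind Theorem 6 of [1] has exponent $p/2$. Other linear relaxations can save one half in this exponent, and no more.

**Example 2.** Maximizing the product corresponds to $-g$, which has one negative eigenvalue. For a sum of products or ratios in separate pairs of outputs, the Hessian is block diagonal. Its blocks have determinant $-1$ or $-y_{2j}^{-4}$, respectively, so each contributes one negative eigenvalue. Table 1 collects the results.

**Table 1.** Optimal exponents for a fixed $p$ and a fixed output hyper-rectangle.

| Function minimized | Restriction | Optimal exponent |
|---|---|---|
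| $y_1\cdots y_p$ | positive factors, $p\ge2$ | $(p-1)/2$ |
| $-y_1\cdots y_p$ | positive factors, $p\ge2$ | $1/2$ |
| $\sum_{j=1}^p y_{2j-1}y_{2j}$ | none | $p/2$ |
| $\sum_{j=1}^p y_{2j-1}/y_{2j}$ | positive denominators | $p/2$ |

### 4.2. Exact Descriptions

The exact envelope of a product over a hyper-rectangle has a description of size $2^p$, with one multiplier for each vertex. A reduction in the manner of [16] shows that nearly exponential size is necessary.

**Corollary 1.** *There is $c>0$ such that, for infinitely many $p$ and suitable integers $2\le u_j\le p^{O(1)}$, every linear relaxation of $y_1\cdots y_p$ over $\prod_j[1,u_j]$ with error zero has size at least $2^{cp/\log p}$.*

**Proof of Corollary 1.** Göös, Jain and Watson [17] give bounded-degree graphs on $N$ nodes whose stable set polytopes need $2^{c'N/\log N}$ inequalities in every lifted description, for a constant $c'>0$. Delete isolated nodes, which lowers this number by at most $2N$.

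Use one variable for each node and each edge, so that $p=O(N)$. Let the edge endpoints $u_e$ be the first primes, and put $u_v=\prod_{e\ni v}u_e$ and $U=\prod_eu_e$. Write $y_j=1+(u_j-1)z_j$.

At a binary point, the product $f$ is $\exp(\sum_jz_j\ln u_j)$. It is therefore at least

$$g_0(z)=U\Big(1+\sum_jz_j\ln u_j-\ln U\Big),$$

with equality exactly when $f=U$. By unique factorization, this means that $z_v+z_{v'}+z_e=1$ for every edge $e=vv'$.

The envelope at $z$ is the minimum mean value of $f$ over random vertices with mean $z$. Hence $\operatorname{vex}f=g_0$ exactly on the convex hull of these binary solutions. Intersecting an exact relaxation with $t=g_0(z)$ and projecting onto the node variables gives the stable set polytope. □

The dynamic programming network for a knapsack with $p$ items and integer capacity $T$ gives a lifted description of size $O(pT)$. Its exponent of $T$ is optimal among bounds that are polynomial in $p$.

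**Corollary 2.** *For each $\eta>0$ there are a constant $C$ and arbitrarily large $T$ with the following property. For some $p\le\log^CT$ and some positive integer weights $w$, every lifted description of*

$$\operatorname{conv}\{z\in\{0,1\}^p:w^Tz\le T\}$$

*has at least $T^{1-\eta}$ inequalities.*

**Proof of Corollary 2.** Use Lemma 4 with $q=N^c$. The face $w^Tz=T$ is the convex hull of the codes, and every $\ell_{\mathbf S}$ is nonnegative on it. By Farkas' lemma and (11), a description of size $\sigma$ gives $M_0$ nonnegative rank at most $\sigma+1$. Lemma 2 yields $\log(\sigma+1)\ge(c-o(1))N\log N$, while

$$N\le\log T\le(c+7+o(1))N\log N,\qquad p\le N^{2c+2}.$$

Choose $c$ with $c/(c+7)>1-\eta$. □

## 5. Conclusions

For a fixed smooth output function with nonsingular Hessian, each negative eigenvalue contributes exactly $1/2$ to the worst-case exponent of a linear relaxation. Lifting reduces the cost of the convex directions below any power of $1/\epsilon$, but it cannot lower the exponent of the concave directions. For the product over a positive hyper-rectangle, (LRP) attains the best exponent of $1/\epsilon$ among relaxations of size polynomial in $p$ and $\ln R$.

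These results concern linear relaxations that are accurate for all additional linear terms. They do not determine the exponents for semidefinite relaxations, and Theorems 2 and 3 need not match when the Hessian is singular. We have not tested the numerical performance of (LRP).
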